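# Learning Arbitrary Monotone Games: Metric Entropy and Optimal Equilibrium Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse game theory predicts the equilibria of an unknown game from equilibria observed under other conditions. Existing finite-sample guarantees confine the pseudogradient to a parametric family or a kernel ball. We determine the sample complexity when the unknown operator on $\mathbb R^d$ is only continuous, bounded and monotone. For fixed $d$, the optimal number of predictions that fail to be $\varepsilon$-Nash equilibria is $\Theta(\varepsilon^{-d/2})$, under arbitrary sequences of constraints and prices and arbitrary equilibrium selection. This is the rate for a single convex decision maker, although estimating the agents' costs takes $\Omega(\varepsilon^{-(d-1)})$ observations. The proof rests on a counterpart of Bronshtein's entropy theorem for monotone operators. For strongly monotone games, one second-order cone program searches exactly over all such operators, and for $d\ge2$ it attains the minimax prediction error $T^{-1/d}$ from $T$ samples. The guarantees extend to dependent data. For network and dynamic games built from $d$-dimensional blocks, they do not depend on the total number of decision variables.

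## 1. Introduction

When self-interested agents share a road network, a market or a communication link, their joint behavior is commonly modeled as a Nash equilibrium. An observer who does not know their costs can still record the equilibria that arise as prices and constraints change. Inverse game theory asks how well such records predict the next equilibrium. Monotonicity of the pseudogradient is the standard condition under which equilibria can be computed. We ask whether monotonicity by itself makes them learnable, and at what rate.

Consider a road authority that observes cars and trucks. On each link, an unknown map sends the two flows to the two delays. Trucks slow cars more than cars slow trucks, so this map need not be a gradient, and it may have kinks near capacity. Tolls, closures and demand respond to earlier days, so the observations are dependent. The authority may be willing to assume monotonicity, but it has little basis for assuming a potential, a kernel or independent samples.

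Recovering objectives from choices goes back to revealed preference [1], whose learnability was studied in [3]. Bertsimas, Gupta and Paschalidis [5] gave convex programs and generalization bounds for parametric and kernel variational inequalities. Mallick, Rahimi Baghbadorani, Mohajerin Esfahani and Grammatico [19], whose work is our starting point, enforce strong monotonicity through a Helmholtz–Hodge form: a convex gradient plus a skew-symmetric linear map. They assume independent samples and leave correlated data open. Bemporad and Tatarenko [4] use the same form and show that it excludes some monotone games. For general operators they use penalties, which do not guarantee monotonicity. Losses for imperfect equilibria are studied in [13], and sharp statistical and online rates for a single agent with a linearly parameterized cost in [6, 12, 14]. With a convex potential, one can appeal to the $\varepsilon^{-d/2}$ entropy of convex functions, due to Dudley [11] and Bronshtein [7]. A general monotone operator has no potential, and covering it in the uniform norm costs $\varepsilon^{-d}$ even when it is Lipschitz. We know of no earlier result that closes this gap. Our contributions are the following.

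**(i) Entropy of monotone operators.** For the purpose of preserving $\varepsilon$-equilibria under all constraints and prices, bounded monotone operators have entropy $O_d(\varepsilon^{-d/2})$ (Theorem 3.1 and Lemma 3.3).

**(ii) Optimal prediction.**

- (a) *Monotone games.* One learner makes $O_d(\varepsilon^{-d/2})$ predictions that are not $\varepsilon$-Nash, for all $\varepsilon$ at once and every signal sequence (Theorem 4.2). When the total dimension is fixed, a polynomial-time learner matches this up to logarithms (Theorem 4.3).
- (b) *Strongly monotone games.* An exact convex program, of polynomial size in all dimensions, attains the minimax error up to an absolute constant. Its guarantee needs no independence or mixing (Theorem 5.2).

**(iii) Lower bounds.** These rates are optimal already for one agent (Theorem 6.1). Estimating the costs, or dropping monotonicity, raises the exponent from $d/2$ to at least $d-1$ (Proposition 6.2).

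### Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball of $\mathbb R^d$, and $[m]=\{1,\dots,m\}$. The letters $C,c$ denote positive absolute constants that may change between statements. A set-valued map $f$ is monotone if $\langle g-g',y-y'\rangle\ge0$ for all $g\in f(y)$ and $g'\in f(y')$. The class $\mathcal M$ consists of all monotone maps $f:\mathbb B\rightrightarrows\mathbb B$ with closed graph and nonempty convex values.

## 2. Problem Description

Given a signal $s$, each agent $i\in[N]$ solves
$$\min_{u^i\in\mathcal U^i(s)}J^i(u^i,u^{-i}\mid s).$$
The sets $\mathcal U^i(s)$ are nonempty, compact and convex, with product $\mathcal U(s)\subset\mathbb R^n$. Each $J^i$ is continuously differentiable in $u^i$, and the pseudogradient is $F^\star(s,u)=\mathrm{col}(\nabla_{u^i}J^i(u\mid s))_{i\in[N]}$.

**Definition 2.1 (Nash gap).** For $u\in\mathcal U(s)$, let
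$$\mathrm{gap}(s,u)=\max_{i\in[N]}\Big[J^i(u\mid s)-\min_{v^i\in\mathcal U^i(s)}J^i(v^i,u^{-i}\mid s)\Big].$$
The profile $u$ is $\varepsilon$-Nash if $\mathrm{gap}(s,u)\le\varepsilon$.

The Nikaido–Isoda loss of [19] is the sum of the same $N$ terms.

**Assumption 2.2 (Monotone structure).** Each signal $s$ reveals:

1. the set $\mathcal U(s)$ and a continuous monotone map $K(s,\cdot):\mathcal U(s)\to\mathbb R^n$;
2. finitely many terms $\ell$, each with a weight $w_\ell>0$, an index $k_\ell\in[m]$, and an affine map $y_\ell(u)=A_\ell u+b_\ell$ from $\mathcal U(s)$ into $\mathbb B$, where $\sum_\ell w_\ell\le1$.

All of these may depend on $s$. For $f=(f_1,\dots,f_m)\in\mathcal M^m$, put
$$F_f(s,u)=K(s,u)+\sum_\ell w_\ell A_\ell^\top f_{k_\ell}(y_\ell(u)).\tag{1}$$
We assume $F^\star=F_{f^\star}$ for an unknown $f^\star\in\mathcal M^m$ with single-valued continuous components.

No modulus of continuity is assumed, and the unit bounds are a choice of scale.

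**Example 2.3 (Games covered).**

- (a) In the *plain model*, $F^\star(s,u)=K(s,u)+f^\star(u)$, with $d=n$ and $m=1$. The game is an arbitrary monotone game, and the signal sets constraints and known terms such as prices.
- (b) The Helmholtz–Hodge operators $\nabla\phi(u)+\varphi(s)Su$ of [19], with bounded $\varphi$, have the form (1) after scaling, because both $S$ and $-S$ are monotone.
- (c) In routing with $d$ vehicle classes, $y_\ell$ lists the flows on link $\ell$ and $f_\ell$ the delays.
- (d) In a dynamic game where each agent controls its own linear system, let $y_\ell$ stack the outputs at stage $\ell$, and let $f$ be the pseudogradient of a monotone stage game. Averaging over the horizon gives (1) with $m=1$, and $d$ does not depend on the horizon.

For $\eta\ge0$, let $\mathrm{Sol}^\eta_f(s)$ be the set of $u\in\mathcal U(s)$ for which there are $g_\ell\in f_{k_\ell}(y_\ell(u))$ with
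$$\Big\langle K(s,u)+\sum_\ell w_\ell A_\ell^\top g_\ell,\;u-v\Big\rangle\le\eta\qquad\forall v\in\mathcal U(s).\tag{2}$$
Thus $\eta$ bounds the first-order loss of [5, 19]. Write $\mathrm{Sol}_f=\mathrm{Sol}^0_f$. This set is nonempty by Kakutani's theorem, and $\mathrm{Sol}_{f^\star}(s)$ is the set of Nash equilibria. The observer sees pairs $(s_t,u_t)$ and never sees costs or gradients. In probabilistic statements, all signal data are measurable in $s$.

Section 3 proves the entropy bound. Sections 4 and 5 apply it to monotone and strongly monotone games, and Section 6 gives the lower bounds.

## 3. Metric Entropy of Monotone Operators

### 3.1 Main estimate

We regard two operators as close when the union of their graphs is almost monotone. Equivalently, each lies in a small enlargement of the other in the sense of [8].

**Theorem 3.1 (Entropy bound).** *Let $h=2^{-j}$ for an integer $j\ge0$, and let $H(h)=50d^{5/2}(18/h)^d$. The class $\mathcal M$ has a partition into at most $e^{H(h)}$ cells such that, for $f,f'$ in the same cell, $g\in f(y)$ and $g'\in f'(y')$,*
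$$\langle g-g',\,y'-y\rangle\le h^2\min\{1,(3h/D)^{1/d}\},\qquad D=\max\{\|y-y'\|,\|g-g'\|\}.\tag{3}$$

The accuracy is $h^2$, while the entropy is that of a grid of mesh $h$. The decay in $D$ will remove a logarithm from the Nash gap. To obtain it, we need a small set that passes unusually close to every long segment, in the spirit of dense forests [22]. Put $\omega_h(\rho)=h^2\min\{1,(h/\rho)^{1/d}\}$, with $\omega_h(0)=h^2$.

**Lemma 3.2 (Points near every segment).** *For $h\in(0,1]$ there is $X_h\subset\mathbb B$ with $|X_h|\le3.5\,d^{3/2}(18/h)^d$ such that, for all $x,x'\in\mathbb B$, some $\tau\in[\frac13,\frac23]$ and $\xi\in X_h$ satisfy*
$$\|\xi-x-\tau(x'-x)\|^2\le\omega_h(\|x'-x\|)/36 .$$

See Appendix 8.1 for its proof.

**Proof of Theorem 3.1.** Let $\mathcal L$ be the set of 1-Lipschitz maps $\mathbb B\to\mathbb B$. Call $\mathcal C\subseteq\mathcal L$ *$h$-small* if
$$\|R(x)-R'(x')\|^2-\|x-x'\|^2\le\omega_h(\|x-x'\|)\qquad\forall R,R'\in\mathcal C,\ x,x'\in\mathbb B.\tag{4}$$
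The set $\mathcal L$ itself is $2$-small. We refine it one scale at a time.

*(i) Refinement.* Let $\mathcal C$ be $2h$-small, with $h\le1$. For $\xi\in X_h$, put
$$V_\xi=\{R(\xi):R\in\mathcal C\},\qquad B_\xi=\overline{\mathrm{conv}}(V_\xi-V_\xi).$$
The set $B_\xi$ is the unit ball of a norm on its linear span, and $V_\xi$ lies in a translate of it. By comparing volumes, a maximal $\frac1{512}$-separated subset of $V_\xi$ in this norm has at most $1025^d$ points. So $V_\xi$ splits into at most $1025^d$ pieces of diameter at most $\frac1{256}$.

Split $\mathcal C$ according to the pieces that contain $R(\xi)$, $\xi\in X_h$. Any $R,R'$ in the same part satisfy
$$R'(\xi)-R(\xi)\in\tfrac1{256}B_\xi\qquad\forall\xi\in X_h.\tag{5}$$

*(ii) Each part is $h$-small.* On $\mathbb R^d\times\mathbb R^d$, let $Q(a,b)=\|b\|^2-\|a\|^2$, with associated bilinear form $\langle\cdot,\cdot\rangle_Q$. Fix $R,R'$ in one part and $x,x'\in\mathbb B$. Put
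$$z=(x,R(x)),\quad z'=(x',R'(x')),\quad\Theta=Q(z'-z),\quad\rho=\|x'-x\|,\quad\omega=\omega_h(\rho).$$
We must show $\Theta\le\omega$, and may assume $\Theta>0$. Take $\tau,\xi$ from Lemma 3.2 and let $\bar z=z+\tau(z'-z)$. Define the affine function
$$\Lambda(p)=2\langle(\xi,p)-\bar z,\;z'-z\rangle_Q,\qquad p\in\mathbb R^d.$$
The lemma gives $Q((\xi,p)-\bar z)\ge-\omega/36$ for every $p$. Expanding around $\bar z$ therefore yields
$$\begin{aligned}Q((\xi,p)-z)&\ge-\omega/36+\tau\Lambda(p)+\tau^2\Theta,\\ Q((\xi,p)-z')&\ge-\omega/36-(1-\tau)\Lambda(p)+(1-\tau)^2\Theta.\end{aligned}\tag{6}$$

We use (6) twice. First, let $p\in V_\xi$. Since $\mathcal C$ is $2h$-small, the left sides are at most $\omega_{2h}(\|\xi-x\|)$ and $\omega_{2h}(\|\xi-x'\|)$. Both are at most $48\omega$. Indeed, if $\rho\le h$, then $\omega_{2h}\le4h^2=4\omega$. If $\rho>h$, both distances are at least $\rho/3-h/6\ge\rho/6$, and $\omega_{2h}(\rho/6)\le4h^2(12h/\rho)^{1/d}\le48\omega$. Hence
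$$-\frac{49\omega}{1-\tau}\le\Lambda(p)\le\frac{49\omega}{\tau}\qquad\forall p\in V_\xi.$$
The linear part of $\Lambda$ is thus at most $49\omega/(\tau(1-\tau))$ on $V_\xi-V_\xi$, and so on $B_\xi$. By (5),
$$\Lambda(R'(\xi))-\Lambda(R(\xi))\le\frac{49}{256}\cdot\frac{\omega}{\tau(1-\tau)}.$$

Second, take $p=R(\xi)$ in the first line of (6) and $p=R'(\xi)$ in the second. Both left sides are nonpositive, because $R$ and $R'$ are 1-Lipschitz. Divide the lines by $\tau$ and $1-\tau$ and add them. Since $\tau(1-\tau)\ge2/9$,
$$\Theta\le\Lambda(R'(\xi))-\Lambda(R(\xi))+\frac{\omega}{36\,\tau(1-\tau)}\le\frac92\Big(\frac{49}{256}+\frac1{36}\Big)\omega<\omega .$$

*(iii) Counting.* The step at scale $h$ adds at most $d|X_h|\log1025\le25d^{5/2}(18/h)^d$ to the logarithm of the number of parts. Summing over the scales $1,\frac12,\dots,h$ partitions $\mathcal L$ into at most $e^{H(h)}$ sets that are $h$-small.

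*(iv) Return to monotone operators.* We use Minty's coordinates [20]. For $f\in\mathcal M$, the assignment $(y+g)/2\mapsto(y-g)/2$, $g\in f(y)$, is well defined and 1-Lipschitz by monotonicity. By Kirszbraun's theorem [17], a 1-Lipschitz map on a subset of $\mathbb R^d$ extends to a 1-Lipschitz map on $\mathbb R^d$. Extend it and project onto $\mathbb B$ to obtain $R_f:\mathbb R^d\to\mathbb B$. Partition $\mathcal M$ according to the part containing $R_f|_{\mathbb B}$.

At $x=(y+g)/2$ and $x'=(y'+g')/2$, the left side of (4) equals $\Theta=\langle g-g',y'-y\rangle$. So $\Theta\le\omega_h(\rho)\le h^2$, where $\rho=\|x-x'\|$. Moreover,
$$4\rho^2=\|y-y'\|^2+\|g-g'\|^2-2\Theta\ge D^2-2h^2 .$$
If $D\ge3h$, this gives $\rho\ge D/3$, and (3) follows. $\blacksquare$

### 3.2 Transfer of equilibria

Let $\mathcal P_h$ be the product partition of $\mathcal M^m$, so that $\log|\mathcal P_h|\le mH(h)$.

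**Lemma 3.3 (Equilibria within a cell).** *Let $f,f'$ lie in one cell of $\mathcal P_h$, and let $s$ be any signal.*

*(a) If $K(s,\cdot)$ is $\mu$-strongly monotone, $u\in\mathrm{Sol}^\eta_f(s)$ and $u'\in\mathrm{Sol}_{f'}(s)$, then $\mu\|u-u'\|^2\le\eta+h^2$.*

*(b) If $f'=f^\star$ and $u\in\mathrm{Sol}_f(s)$, then $\mathrm{gap}(s,u)\le27dh^2$.*

*For arbitrary $f,f'\in\mathcal M^m$, the same statements hold with right sides $\eta+4$ and $4$.*

**Proof.** (a) Add (2) for $u$ at $v=u'$ to (2) for $u'$ at $v=u$. This gives
$$\mu\|u-u'\|^2\le\eta+\sum_\ell w_\ell\langle g_\ell-g'_\ell,\;y_\ell(u')-y_\ell(u)\rangle .$$
Each inner product is at most $h^2$ by (3), and at most $4$ in any case.

(b) Let $v\in\mathcal U(s)$ differ from $u$ only in block $i$, and put $u_\tau=u+\tau(v-u)$. By (2) and the monotonicity of $K$,
$$\begin{aligned}J^i(u\mid s)-J^i(v\mid s)&=\int_0^1\langle F^\star(s,u_\tau),u-v\rangle\,d\tau\\&\le\sum_\ell w_\ell\int_0^1\big\langle g_\ell-f^\star_{k_\ell}(y_\ell(u_\tau)),\,A_\ell(v-u)\big\rangle\,d\tau .\end{aligned}\tag{7}$$
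Fix $\ell$ and write $A_\ell(v-u)=\rho e$, with $\|e\|=1$ and $0\le\rho\le2$. The corresponding integral is $\int_0^\rho\psi(r)\,dr$, where
$$\psi(r)=\langle g_\ell-f^\star_{k_\ell}(y_\ell(u)+re),\,e\rangle\le2.$$
It is therefore always at most $4$. Now put $a=3h$. Wherever $\psi(r)>0$, inequality (3) gives $r\psi(r)\le a^{2+1/d}\max\{r,\psi(r)\}^{-1/d}$. Hence
$$\psi(r)\le a\min\{(a/r)^{d/(d+1)},\,(a/r)^{1+1/d}\}.$$
Integrating the first bound over $(0,a]$ and the second over $(a,\infty)$ gives $(2d+1)a^2\le27dh^2$. $\blacksquare$

## 4. Inverse Formulation for Monotone Games

In round $t$, the observer receives $s_t$, predicts $\hat u_t\in\mathcal U(s_t)$, and then sees some Nash equilibrium $u_t$. The signal and the choice of equilibrium may depend arbitrarily on the past. The observer is never told the gap of its prediction.

### 4.1 Proposed formulation

Fitting the data is not enough here, since a fitted game can have equilibria that the true game lacks. We instead use the weighting rule of Joshi et al. [15] for learning from correct demonstrations.

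A *test* $E$ assigns to each signal a set $E(s)\subseteq\mathcal U(s)$ of accepted profiles. Take countably many tests, with initial weights $W_1(E)>0$ of sum at most $1$. In round $t$:

1. Score each profile by the total weight of the tests that accept it.
2. Predict a profile $\hat u_t$ whose score is within $2^{-t}$ of the supremum, and positive if possible.
3. Give weight zero to the tests that reject $u_t$. Double the weight of those that accept $u_t$ and reject $\hat u_t$.

**Lemma 4.1 (Weighting rule, after [15]).** *A test $E$ that accepts every $u_t$ rejects at most $\log_2(2/W_1(E))$ predictions.*

**Proof.** By step 2, the weight that accepts $u_t$ but not $\hat u_t$ exceeds the weight that accepts $\hat u_t$ but not $u_t$ by at most $2^{-t}$. The former is added and the latter is removed. So the total weight never exceeds $2$. The weight of $E$ never decreases, and it doubles at each rejection. $\blacksquare$

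### 4.2 Performance guarantees

**Theorem 4.2 (Prediction in every monotone game).** *There is a learner such that, under Assumption 2.2, for every sequence of signals and equilibria and all $\varepsilon>0$ simultaneously,*
$$\#\{t:\mathrm{gap}(s_t,\hat u_t)>\varepsilon\}\le m\,(Cd/\varepsilon)^{d/2}.\tag{8}$$
*Consequently, for $T\ge m$,*
$$\sum_{t=1}^T\mathrm{gap}(s_t,\hat u_t)\le\begin{cases}Cm,&d=1,\\ Cm\log(eT/m),&d=2,\\ Cd\,m^{2/d}\,T^{1-2/d},&d\ge3.\end{cases}$$

**Proof.** For each $h=2^{-j}$ and each cell $\mathcal C\in\mathcal P_h$, use the test $E(s)=\bigcup_{f\in\mathcal C}\mathrm{Sol}_f(s)$ with weight $2^{-j-1}/|\mathcal P_h|$. The cells containing $f^\star$ accept every $u_t$. So each prediction has positive score, and its gap is at most $4$ by Lemma 3.3.

For $\varepsilon<4$, take the largest $h=2^{-j}$ with $27dh^2\le\varepsilon$. By Lemma 3.3(b), the cell of $f^\star$ at this scale rejects every prediction with gap above $\varepsilon$. By Lemma 4.1, it rejects at most $j+2+mH(h)/\log2$ predictions. Since $h^2>\varepsilon/(108d)$, this proves (8). The sum of the gaps is at most $\int_0^4\min\{T,m(Cd/\varepsilon)^{d/2}\}\,d\varepsilon$, which gives the three cases. $\blacksquare$

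The bound does not involve $n$ or $N$. For routing with one vehicle class and arbitrary nondecreasing bounded delays, the total gap stays bounded forever. With two classes it grows at most logarithmically.

### 4.3 Tractable formulation

The learner above has exponentially many tests at each scale. In fixed dimension, polynomially many local tests suffice.

**Theorem 4.3 (Polynomial time in fixed dimension).** *Consider the plain model with fixed $d$, affine $K$, polytopes $\mathcal U(s)$ and rational data. Given $\varepsilon\in(0,\frac12)$, a deterministic learner makes $O_d(\varepsilon^{-d/2}\log^{1+d/2}(1/\varepsilon))$ predictions that are not $\varepsilon$-Nash. Each round takes time polynomial in $1/\varepsilon$ and the bit length of its data.*

Without a restriction of this kind, polynomial time is not possible under standard cryptographic assumptions.

**Proposition 4.4 (Computational limit).** *Suppose that pseudorandom functions exist in $\mathsf{NC}^1$, as follows from the decisional Diffie–Hellman assumption [21]. Then no learner running in time polynomial in $m$, $1/\varepsilon$ and the signal length can, in every game satisfying Assumption 2.2, use i.i.d. exact equilibria to predict an $\varepsilon$-Nash equilibrium for a fresh signal with probability $3/4$. This holds even for $d=1$ and bilinear zero-sum games.*

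The proofs are in Appendices 8.2 and 8.3. Strong monotonicity removes this obstruction, as we show next.

## 5. Inverse Formulation for Strongly Monotone Games

In this section $\mathcal U(s)=\{u:G(s)u\le q(s)\}$, and $K(s,\cdot)$ is affine and $\mu$-strongly monotone. An unknown $\mu$-strongly monotone operator is covered by moving the term $\mu u$ into $K$. The observations $u_t\in\mathcal U(s_t)$ need not be exact equilibria.

### 5.1 Tractable formulation

For each term $a=(t,\ell)$ of each training signal, let $y_a=y_\ell(u_t)$ and introduce a variable $g_a\in\mathbb R^d$. Consider the second-order cone program
$$\begin{aligned}\min_{\eta,\,g,\,p,\,\lambda\ge0}\quad&\eta\\ \text{s.t.}\quad&p_t=K(s_t,u_t)+\textstyle\sum_\ell w_{t\ell}A_{t\ell}^\top g_{t\ell},&&t\in[T],\\&G(s_t)^\top\lambda_t+p_t=0,\quad\langle p_t,u_t\rangle+\langle q(s_t),\lambda_t\rangle\le\eta,&&t\in[T],\\&\langle g_a-g_b,\,y_a-y_b\rangle\ge0&&\text{if }k_a=k_b,\\&\|g_a\|\le1&&\text{for all }a.\end{aligned}\tag{9}$$
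Let $\eta_T$ be its value and take any optimizer. For $k\in[m]$, let $\Gamma_k$ be the matrix whose columns are the $g_a$ with $k_a=k$, and let $\Delta_k$ be the probability simplex on these indices. Define the skew-symmetric matrix $[S_k]_{ab}=\frac12\langle g_a-g_b,\,y_a+y_b\rangle$. The learned operator is
$$\hat f_k(y)=\big\{\Gamma_k\pi:\ \pi\in\Delta_k,\ \langle S_k\pi-\Gamma_k^\top y,\;\pi'-\pi\rangle\ge0\ \ \forall\pi'\in\Delta_k\big\},\tag{10}$$
with $\hat f_k=0$ if the index $k$ never occurs. This is an explicit form of the classical extension theorem for monotone sets [10, 20]. As in [19], a skew-symmetric matrix supplies the rotation. Here it acts on the weights $\pi$, which allows any monotone data to be interpolated.

**Proposition 5.1 (Exact reformulation).** *The value $\eta_T$ is the least $\eta$ for which some $f\in\mathcal M^m$ satisfies $u_t\in\mathrm{Sol}^\eta_f(s_t)$ for all $t$, and $\hat f\in\mathcal M^m$ attains it. For every $s$, the set $\mathrm{Sol}_{\hat f}(s)$ is a single point $\hat u(s)$, computable by a convex quadratic program of polynomial size.*

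See Appendix 8.4 for the proof.

### 5.2 Probabilistic performance guarantees

Let $(s_t,u_t)_{t\in[T]}$ be any stochastic process. Let $P_t$ be the conditional law of $(s_t,u_t)$ given the past, and put $\bar P=\frac1T\sum_tP_t$. For i.i.d. data, $\bar P$ is the law of a test sample.

**Theorem 5.2 (Out-of-sample performance).** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $r\in(0,2]$ with $r\ge5\sqrt{\eta_T}$,*
$$\bar P\Big[\|\hat u(s)-u\|>\frac r{\sqrt\mu}\Big]\le\frac{m(C/r)^d+\log(1/\delta)}T.\tag{11}$$
*If the observations are exact equilibria under Assumption 2.2, then $\eta_T=0$, and for $d\ge2$, on the same event,*
$$\mathbb E_{\bar P}\|\hat u(s)-u\|\le\frac C{\sqrt\mu}\Big[\Big(\frac mT\Big)^{1/d}+\frac{\log(1/\delta)}T\Big].\tag{12}$$

**Proof.** For each $h=2^{-j}$ and $\mathcal C\in\mathcal P_h$, fix one member of $\mathcal C$ in advance, and let $u_{\mathcal C}(s)$ be its unique solution. Put
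$$\mathcal B_{\mathcal C}=\{(s,u):\sqrt\mu\,\|u-u_{\mathcal C}(s)\|>\sqrt2\,h\}.$$
Since $(1-p)e^p\le1$, successive conditioning shows that
$$\mathbb E\prod_{t=1}^T\mathbf 1[(s_t,u_t)\notin\mathcal B_{\mathcal C}]\,e^{P_t(\mathcal B_{\mathcal C})}\le1.$$
Apply Markov's inequality and a union bound over all cells and scales. With probability at least $1-\delta$, every $\mathcal B_{\mathcal C}$ that contains no training sample satisfies
$$T\bar P(\mathcal B_{\mathcal C})\le mH(h)+(j+1)\log2+\log(1/\delta).$$

Given $r$, choose $h=2^{-j}\in[r/5,2r/5)$, and let $\mathcal C$ be the cell of $\hat f$. Since $\eta_T\le h^2$, Lemma 3.3(a) shows that $\mathcal B_{\mathcal C}$ contains no training sample. It also gives $\sqrt\mu\,\|\hat u(s)-u_{\mathcal C}(s)\|\le h$ for every $s$. Outside $\mathcal B_{\mathcal C}$ we thus have $\sqrt\mu\,\|\hat u(s)-u\|\le(1+\sqrt2)h<r$. This proves (11).

For exact equilibria, $f^\star$ achieves $\eta=0$, and Lemma 3.3 gives $\sqrt\mu\,\|\hat u(s)-u\|\le2$. Integrating the minimum of $1$ and the bound (11) over $r\in(0,2]$ yields (12). $\blacksquare$

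**Remark 5.3 (Scope).** If $\bar P\ge\gamma\nu$ for a test law $\nu$, both bounds hold under $\nu$ with an extra factor $1/\gamma$. The kernel bounds of [5, 19] can decay faster for large $d$, but they cover smaller classes, outside which their training loss need not vanish. For Lipschitz operators, a uniform cover would also give the exponent in (12). The constant in (12), however, is absolute and needs no smoothness.

## 6. Lower Bounds

**Theorem 6.1 (Optimality).** *Fix $d,m$ and $\mu>0$. The following hold for every randomized learner, even with one agent, smooth gradients $f^\star_k$, and $\mu$-strongly monotone affine $K$.*

*(a) For $\varepsilon\le c$, some game and signal sequence force at least $m(c/\varepsilon)^{d/2}$ predictions that are not $\varepsilon$-Nash, in expectation.*

*(b) For $T\ge m$ i.i.d. samples, some game and signal law force expected error at least $c\mu^{-1/2}(m/T)^{1/d}$ and expected gap at least $c(m/T)^{2/d}$ on a fresh signal.*

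**Proof.** We use a standard family of random bumps. Fix a smooth $\chi$ equal to $1$ on $[0,\frac14]$ and $0$ on $[1,\infty)$. Put $\beta(y)=\kappa y_1\chi(\|y\|^2)$, where the absolute constant $\kappa\in(0,\frac12]$ makes the gradient and Hessian of $\beta$ have norm at most $\frac12$. For $h\le\frac12$, let $Z$ be a maximal $2h$-separated subset of $\frac12\mathbb B$, so that $|Z|\ge(4h)^{-d}$. With independent uniform signs $\sigma_{kz}$, set
$$\phi_k(y)=\tfrac14\|y\|^2+\sum_{z\in Z}\sigma_{kz}h^2\beta((y-z)/h).$$
Then $f_k^\star=\nabla\phi_k\in\mathcal M$.

The signal $(k,z)$ has one term, with weight $1$, index $k$ and $y(u)=z+\sqrt\mu\,u$. It has $K=\mu u-\sqrt\mu\,z/2$ and feasible set $\{xe_1/\sqrt\mu:|x|\le h/2\}$. On this set the cost is $\frac34x^2+\sigma_{kz}\kappa hx$ up to a constant. The equilibrium $x=-\frac23\sigma_{kz}\kappa h$ depends on one sign only.

At a signal not seen before, any prediction has $\sigma_{kz}x\ge0$ with probability at least $\frac12$. Its error is then at least $2\kappa h/(3\sqrt\mu)$, and its gap is at least $\kappa^2h^2/3$. For (a), take $h=2\sqrt\varepsilon/\kappa$ and present each of the $m|Z|$ signals once. For (b), take $h=\frac14(m/(2T))^{1/d}$ and uniform signals. There are at least $2T$ of them, so a fresh signal is unseen with probability at least $\frac12$. $\blacksquare$

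So the worst monotone game is no harder to predict than the worst convex program, up to constants depending on $d$. For $d\ge3$, this conclusion cannot be reached by first estimating the costs uniformly.

**Proposition 6.2 (Costs and non-monotone games).** *Consider the plain model with $d\ge2$ scalar agents, a smooth 1-Lipschitz $f^\star$, and $\varepsilon\le c$.*

*(a) Estimating $J^1(u)-J^1(0,u^{-1})$ uniformly on $\mathbb B$ to accuracy $\varepsilon$, with probability above $\frac12$, requires $(c/\varepsilon)^{d-1}$ equilibria. This holds for $\frac14$-strongly monotone games, even if the observer chooses the signals adaptively.*

*(b) If monotonicity is weakened to convexity of each cost in the agent's own action, any learner can be forced to make $(c/\varepsilon)^{d-1}$ predictions that are not $\varepsilon$-Nash, in expectation.*

**Proof.** Let $\beta$ now be a smooth bump supported in the unit ball of $\mathbb R^{d-1}$, with $\beta(0)=\kappa>0$ absolute and $|\beta|,\|\nabla\beta\|\le\frac12$. Take $h=3\varepsilon/\kappa$ and $Z$ as above, in dimension $d-1$. With independent uniform signs, put $\psi(u^{-1})=\sum_z\sigma_zh\beta((u^{-1}-z)/h)$.

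(a) Let $J^1=\frac14(u^1)^2+u^1\psi(u^{-1})$ and $J^i=\frac14(u^i)^2$ for $i>1$. The operator $u/2+\psi e_1$ is $\frac14$-strongly monotone and 1-Lipschitz. Each observed equilibrium meets at most one bump; reveal its sign to the observer. Changing unrevealed signs leaves every observation unchanged, so those signs remain uniform. With fewer than $|Z|$ observations, some $\sigma_z$ is unrevealed. Flipping it changes the target at $u=(\frac12,z)$ by $\kappa h>2\varepsilon$.

(b) Let $J^1=u^1\psi(u^{-1})$ and $J^i=0$ for $i>1$. Present each feasible set $[-\frac12,\frac12]\times\{z\}$ once. Each prediction has gap at least $\kappa h/2>\varepsilon$ with probability at least $\frac12$. $\blacksquare$

## 7. Conclusion

Monotonicity alone makes equilibria learnable at the rate of convex optimization, with no potential, kernel or independence assumption. Strong monotonicity is not needed for this rate, but it permits exact convex training in any dimension. Three questions remain. The learned operator (10) need not be the pseudogradient of explicit costs when agents have vector actions. Measurement noise enters Theorem 5.2 through $\eta_T$ and is not averaged out. Finally, we do not know whether the logarithms in Theorem 4.3 are needed.

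## 8. Appendix

### 8.1 Proof of Lemma 3.2

Let $\rho=\|x'-x\|$. An $h/6$-net of $\mathbb B$ with at most $(13/h)^d$ points handles $\rho\le h$, with $\tau=\frac12$.

For each $k\ge0$ with $2^kh<2$, put $a_k=2^kh/(3\sqrt d)$ and $r_k=\frac h6\,2^{-(k+1)/(2d)}$. At most $3d/a_k$ of the hyperplanes $\{x_i=\nu a_k\}$, with $i\in[d]$ and $\nu\in\mathbb Z$, meet $\mathbb B$. In each such section add an $r_k$-net, of size at most
$$(3/r_k)^{d-1}\le(18/h)^{d-1}2^{(k+1)/2}.$$

If $2^kh<\rho\le2^{k+1}h$, some coordinate changes by more than $a_k$ along the middle third of $[x,x']$. That third therefore meets one of the sections, and passes within $r_k$ of a net point. In this range $36r_k^2\le\omega_h(\rho)$. The total number of points is at most
$$(13/h)^d+\tfrac12d^{3/2}(18/h)^d\sum_{k\ge0}2^{(1-k)/2}\le3.5\,d^{3/2}(18/h)^d.\qquad\blacksquare$$

### 8.2 Proof of Theorem 4.3

As in Winnow [18], we use many simple tests, of which only a few matter. Fix $h=2^{-j}\le1$. A test is a list of $d+1$ pairs $(y_i,g_i)$ of points in $4\mathbb B\cap(h^2/d)\mathbb Z^d$. It accepts $u\in\mathcal U(s)$ if some $g\in\mathbb B$ satisfies
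$$\langle K(s,u)+g,\,u-v\rangle\le0\ \ \forall v\in\mathcal U(s),\qquad\langle g-g_i,\,u-y_i\rangle\ge-10h^2\ \ \forall i.\tag{13}$$
There are $M=(2/h)^{O_d(1)}$ tests. Run the rule of Section 4.1 with initial weights $1/M$.

*Running time.* All conditions involve polynomials of degree at most two in $(u,g,v)\in\mathbb R^{3d}$. For a fixed number of variables, a cylindrical algebraic decomposition adapted to given polynomials, with an algebraic sample point in each cell, is computable in polynomial time [9]. Every acceptance set is a union of the induced cells in $u$-space. So the score can be maximized exactly over their sample points.

*Good tests.* Let $R=R_{f^\star}$, as in step (iv) of Theorem 3.1. The pairs $(x+R(x),\,x-R(x))$, $x\in\mathbb R^d$, form a monotone set containing the graph of $f^\star$. Triangulate a cubical grid into simplices of diameter at most $h$, of which $O_d(h^{-d})$ meet $2\mathbb B$. For each of these, with vertices $x_i$, form the pairs
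$$(y_i,g_i)=(x_i+R(x_i),\,x_i-R(x_i))$$
and round their coordinates toward zero to obtain a test. Call these tests *good*. For $u,g\in\mathbb B$, rounding changes $\langle g-g_i,u-y_i\rangle$ by at most $10h^2$. Thus good tests accept every true equilibrium $u$, with $g=f^\star(u)$. By Lemma 4.1, only $O_d(h^{-d}\log(2/h))$ predictions are rejected by some good test.

*Accepted predictions.* Suppose all good tests accept $u$. Fix $v\in\mathcal U(s)$ and put $\bar y=(u+v)/2$. Let $\tilde R$ interpolate $R$ linearly on the simplices. By Brouwer's theorem, $x\mapsto\bar y-\tilde R(x)$ has a fixed point $x\in2\mathbb B$. Write $x=\sum_i\pi_ix_i$ in its simplex. The unrounded pairs then satisfy $\sum_i\pi_iy_i=\bar y$. With $\bar g=\sum_i\pi_ig_i$,
$$\gamma:=\sum_i\pi_i\langle g_i-\bar g,\,y_i-\bar y\rangle=\sum_i\pi_i\big(\|x_i-x\|^2-\|R(x_i)-\tilde R(x)\|^2\big)\le h^2.$$
Let $g$ witness the acceptance of $u$ by this simplex's test. Averaging (13), and averaging monotonicity between $(v,f^\star(v))$ and the pairs, gives
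$$\langle g-\bar g,\,u-\bar y\rangle+\gamma\ge-20h^2,\qquad\langle f^\star(v)-\bar g,\,v-\bar y\rangle+\gamma\ge0.$$
Their sum yields $\langle f^\star(v)-g,\,u-v\rangle\le44h^2$. By (13) and the monotonicity of $K$,
$$\langle F^\star(s,v),\,u-v\rangle\le\langle f^\star(v)-g,\,u-v\rangle\le\min\{44h^2,\,2\|u-v\|\}.$$
The outer inequality holds for every $v\in\mathcal U(s)$. Applying it at the points $u_\tau$ in the first line of (7) gives
$$\mathrm{gap}(s,u)\le\int_0^1\min\{44h^2/\tau,\,4\}\,d\tau\le Ch^2\log(2/h).$$
It remains to choose $h^2$ of order $\varepsilon/\log(1/\varepsilon)$. $\blacksquare$

### 8.3 Proof of Proposition 4.4

We follow the cryptographic approach of [16]. Let $\theta\in\{\pm1\}^m$ be the key and $x^\star\in\{\pm1\}$ the function value at a uniform input $s$. By Barrington's theorem [2], $\mathsf{NC}^1$ circuits convert into branching programs of polynomial size. So from $s$ we can build a layered program of polynomial length $L$ that computes $x^\star$ from $\theta$. It follows edge $e$ when $\theta_{k(e)}=b_e$.

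Agent 1 chooses $x\in[-1,1]$. Agent 2 chooses a flow $v$ of value at most $1$ through the program, and $v_\pm$ denotes the flow into the sinks labeled $\pm1$. Their costs are $J/(mL)$ and $-J/(mL)$, where
$$J(x,v)=\sum_ev_e(b_e\theta_{k(e)}-1)+v_+(1-x)+v_-(1+x).$$
This has the form (1), with $f^\star_k\equiv\theta_k$, $w_k=1/m$ and $y_k=-\frac1L\sum_{k(e)=k}b_ev_e$. The remaining part is known, affine and monotone.

A unit flow on the correct path gives $J=1-x^\star x$, and any other path gives $J\le0$. Thus $\max_vJ(x,v)=1-x^\star x$, and $(x^\star,0)$ is an equilibrium. Labeled examples of the pseudorandom function therefore supply valid training data.

At any profile $(x,v)$, the two agents' possible improvements sum to at least $(1-x^\star x)/(mL)$, because $J(x^\star,v)\le0$. So a gap of at most $1/(3mL)$ forces $\mathrm{sign}(x)=x^\star$. The learner would predict the function at a fresh input with probability $3/4$, contradicting pseudorandomness. $\blacksquare$

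### 8.4 Proof of Proposition 5.1

By linear programming duality, the constraints on $\lambda_t$ are solvable exactly when $\max_{v\in\mathcal U(s_t)}\langle p_t,u_t-v\rangle\le\eta$. This maximum is continuous in $g$, which ranges over a nonempty compact set, so (9) has an optimizer. Any $f\in\mathcal M^m$ that achieves a value $\eta$ supplies feasible $g_a$ through (2). Hence $\eta\ge\eta_T$.

Conversely, the variational inequality in (10) is affine and monotone on a simplex. Its solution set is nonempty and convex, with closed graph in $y$, and $\Gamma_k\Delta_k\subset\mathbb B$. Let $\pi,\pi'$ solve it at $y,y'$. Adding the two inequalities and using skew-symmetry gives $\langle\Gamma_k(\pi-\pi'),\,y-y'\rangle\ge0$. So $\hat f_k\in\mathcal M$. At $y=y_b$, the vertex $e_b$ is a solution, since
$$\langle S_ke_b-\Gamma_k^\top y_b,\;e_a-e_b\rangle=\tfrac12\langle g_a-g_b,\,y_a-y_b\rangle\ge0.$$
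Thus $g_b\in\hat f_k(y_b)$, and $\hat f$ attains $\eta_T$.

Strong monotonicity of $K$ makes $\hat u(s)$ unique. It is the $u$-component of any solution of the variational inequality on $\mathcal U(s)\times\prod_\ell\Delta_{k_\ell}$ with operator
$$\Phi(u,\pi)=\Big(K(s,u)+\sum_\ell w_\ell A_\ell^\top\Gamma_{k_\ell}\pi_\ell,\ \ \big(w_\ell[S_{k_\ell}\pi_\ell-\Gamma_{k_\ell}^\top y_\ell(u)]\big)_\ell\Big).$$
Apart from $K$, its linear part is skew-symmetric, so $\Phi$ is affine and monotone. Write its domain as $\{z:\tilde Gz\le\tilde q\}$. By the same duality, its solutions are the minimizers of the convex quadratic $\langle\Phi(z),z\rangle+\langle\tilde q,\lambda\rangle$ subject to $\tilde Gz\le\tilde q$, $\tilde G^\top\lambda+\Phi(z)=0$ and $\lambda\ge0$. $\blacksquare$
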